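# The Price of a Misspecified Kernel in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators for functional linear regression are known to stay rate optimal when the slope function lies outside the reproducing kernel Hilbert space, provided that regularity is measured by an operator involving the unknown covariance. We show that this optimality fails when regularity means ordinary smoothness. For every kernel, slope function and noise level, we determine the best prediction risk that any kernel method can guarantee over all designs with a given eigenvalue decay. The bounds match up to constant factors in the risk and the sample size. They imply that a kernel that is too smooth loses a power of the sample size, that no kernel is optimal for two orders of smoothness, and that selecting the bandwidth does not remove the loss. A loss already occurs for standardized Brownian motion. Adding a multiple of the $\mathcal L^2$ Gram matrix to the kernel matrix restores the minimax rate, also for divide-and-conquer estimators.

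## 1 Introduction

In functional linear regression one observes $N$ independent copies $(X_i,Y_i)$ of a random function $X\in\mathcal L^2(\mathcal T)$ and a response
$$Y=\langle X,\beta_0\rangle+\epsilon .\tag{1.1}$$
An estimator $\hat\beta$ of the slope function $\beta_0$ is judged by its excess prediction risk
$$\mathcal E(\hat\beta)=\|L_C^{1/2}(\hat\beta-\beta_0)\|^2,$$
where $L_C$ is the covariance operator of $X$. The two standard approaches are functional principal component analysis (FPCA) [11] and regularized least squares (RLS) in the reproducing kernel Hilbert space $\mathcal H_K$ of a kernel $K$ [5, 22]. The main attraction of RLS is that, for $\beta_0\in\mathcal H_K$, it is minimax optimal without any relation between $L_C$ and the integral operator $L_K$ [2].

The smoothness of $\beta_0$ is rarely known, so Liu and Shi [14] asked whether RLS and its divide-and-conquer version remain optimal when $\beta_0\notin\mathcal H_K$. They obtained optimal rates under the source condition
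$$L_C^{1/2}\beta_0\in\operatorname{ran}T_*^{\theta},\qquad T_*=L_C^{1/2}L_KL_C^{1/2}.\tag{1.2}$$
This agrees with the experience from inverse problems [15] and nonparametric regression [8, 19, 23], where too smooth a kernel is harmless once the penalty is retuned. However, the class (1.2) depends on the chosen kernel and on the unknown covariance. The case that motivates [14], a Sobolev kernel of order $r$ and a slope with only $s<r$ derivatives, is therefore not settled by it.

In this paper we settle that case, and the answer is negative. Suppose that the eigenvalues of $L_C$ decay like $k^{-a}$ and that its eigenfunctions are unrestricted. On $[0,1]$, the best guaranteed risk has order $N^{-q/(q+1)}$ with noise and $N^{-q}$ without noise, where $q$ is as follows.

| Estimators | Exponent $q$ |
|---|---|
| all estimators | $2s+a$ |
| all methods based on the Sobolev kernel of order $r\ge s$ | $2s+as/r$ |
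| all methods based on the $\mathcal L^2$ Gram matrix, such as FPCA | $a$ |
| periodic Gaussian kernels, bandwidth selected from a grid | at most $\max\{2s,a\}$ |
| RLS with $L_K+\tau I$ in place of $L_K$, for any $r\ge s$ | $2s+a$ |

These exponents follow from our main result, a two-sided formula for the optimal risk of kernel methods that holds for an arbitrary kernel and a single arbitrary slope. The lower bound covers nonlinear and data-driven methods, and it survives an oracle choice among several kernels.

The loss has a simple cause. A rough component of $X$ with large variance and a smooth component with small variance look the same in the kernel matrix. The first can carry the signal, and there can be many of the second. A kernel method must fit all of them or none.

Section 2 fixes the notation and Section 3 states the results. Section 4 relates them to earlier work. The proofs are in Section 5 and the Appendix.

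## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2(\mathcal T)$, and $|\cdot|$ for Euclidean norms. A positive number divided by $\sigma^2=0$ is read as $\infty$.

**Assumption 1 (noise condition).** The noise is independent of $X$, with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2\le\sigma^2$, where $\sigma\ge0$.

**Assumption 2 (design condition).** For fixed $a\ge1$ and $c_1\ge3$, the variable $X$ is centered, $\mathbb E\langle X,f\rangle^4\le c_1(\mathbb E\langle X,f\rangle^2)^2$ for all $f$, and the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $L_C$ satisfy
$$\sum_{k\ge d}\nu_k\le d^{1-a},\qquad d\ge1.\tag{2.1}$$

Let $\mathcal P_a$ be the set of these designs. Gaussian designs satisfy the moment condition. For $a=1$, (2.1) says only that $\mathbb E\|X\|^2\le1$. For $a>1$ it is equivalent to $\nu_k\lesssim k^{-a}$, up to a rescaling of $X$. The left side of (2.1) is the minimum of $\mathbb E\operatorname{dist}(X,V)^2$ over subspaces $V$ of dimension $d-1$.

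A *kernel operator* is an injective operator $A=A_0+\tau I$ with $A_0$ compact and nonnegative and $\tau\ge0$. Examples are $I$, and $L_K$ when $\mathcal H_K$ is dense in $\mathcal L^2(\mathcal T)$. We denote the leading eigenvalues of $A$ by $\rho_1\ge\rho_2\ge\cdots>0$ and the corresponding orthonormal eigenfunctions by $e_k$.

**Definition 1.** An *$A$-method* is an estimator $\hat\beta=\sum_{i=1}^Nc_iAX_i$ whose coefficient vector $\mathbf c$ is a measurable function of the matrix $\mathbb G=(\langle X_i,AX_j\rangle)_{i,j}$, of $\mathbf Y=(Y_i)_i$, and of independent randomness.

For $A=L_K$ this includes RLS, spectral algorithms, stochastic and conjugate gradient methods started at zero, and Nyström subsampling, with any tuning by cross-validation or marginal likelihood. For $A=I$ it includes FPCA regression and functional partial least squares.

It also includes the divide-and-conquer estimator $\bar\beta_{A,\lambda}$ of [14]. This estimator splits the sample into $m$ parts of size $n=N/m$, uses the coefficients $(\mathbb G_j+n\lambda I)^{-1}\mathbf Y_j$ on part $j$, and averages the $m$ results.

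Our bounds use the classical approximation error [17]
$$\mathscr D_A(\lambda)=\min_f\big\{\|\beta_0-A^{1/2}f\|^2+\lambda\|f\|^2\big\}=\lambda\langle\beta_0,(A+\lambda I)^{-1}\beta_0\rangle .\tag{2.2}$$
It is concave and nondecreasing in $\lambda$, and it does not involve the design. For integers $d\ge1$ and real $x\ge1$, put
$$B_d(A)=\mathscr D_A(\rho_d\,d^{-a}),\qquad \Psi_A(x)=\min_{1\le d\le x}\Big\{B_d(A)+\frac{\sigma^2d}{x}\Big\}.\tag{2.3}$$

For a set $\mathcal W$ of slopes, let $\mathfrak M_N(\mathcal W)$ be the infimum of all $t$ for which some estimator satisfies $\mathbb P\{\mathcal E(\hat\beta)>t\}\le1/4$ for every $\beta_0\in\mathcal W$, every design in $\mathcal P_a$ and every noise as in Assumption 1. Let $\mathfrak M_N^A(\mathcal W)$ be the same quantity with the estimator restricted to $A$-methods. Finally, put
$$R_N(q)=\max\big\{(\sigma^2/N)^{q/(q+1)},\,N^{-q}\big\}.$$
In asymptotic statements $\sigma$ is fixed and $N\to\infty$.

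## 3 Main Results

### 3.1 Lower Bound for All Kernel Methods

**Theorem 1 (lower bound).** Let $A_1,\dots,A_J$ be kernel operators, $\beta_0\ne0$, $\epsilon\sim N(0,\sigma^2)$ and $0<\delta<1$. Put
$$\psi=\min_{j\le J}\Psi_{A_j}(20J^2N/\delta),$$
and suppose that $\psi\ge2\sigma^2/N$. Then there is a Gaussian design in $\mathcal P_a$ such that, whenever $\hat\beta_j$ is an $A_j$-method for each $j$,
$$\mathbb P\Big\{\min_{j\le J}\mathcal E(\hat\beta_j)>\frac{\psi}{128\,J^{a+1}}\Big\}\ge1-\delta .$$

The operators need not commute and may depend on $N$. The methods may be tailored to $\beta_0$ and to the design. The minimum over $j$ accounts for every rule that selects one of the $J$ estimators.

### 3.2 Convergence Upper Bounds

Below, $C_0\ge1$ depends only on $c_1$, and $d,m\ge1$ and $0<\delta<1$ satisfy
$$N/m\ge C_0\big(d+\log(m/\delta)\big).\tag{3.1}$$

**Theorem 2 (upper bound I).** Under Assumptions 1 and 2 and (3.1), take $\lambda=\rho_dd^{-a}$. With probability at least $1-\delta$,
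$$\mathcal E(\bar\beta_{A,\lambda})\le\frac{C_0}{\delta}\Big(\mathscr D_A(d^{-a}\rho_d)+\frac{\sigma^2d}{N}\Big).$$

Theorems 1 and 2 give the announced formula. For every kernel operator, every $\beta_0\neq0$, every $\sigma\ge0$ and $N\ge3C_0$,
$$\frac1{128}\Big(\Psi_A(40N)-\frac{2\sigma^2}{N}\Big)\le\mathfrak M_N^A(\{\beta_0\})\le4C_0\,\Psi_A\Big(\frac N{3C_0}\Big).\tag{3.2}$$
So RLS is optimal among $A$-methods. To do better one has to leave this class.

**Theorem 3 (upper bound II).** Under Assumptions 1 and 2 and (3.1), take $\rho_d\le\tau\le2\rho_d$ and $3\rho_dd^{-a}\le\lambda\le6\rho_dd^{-a}$. With probability at least $1-\delta$,
$$\mathcal E(\bar\beta_{A+\tau I,\lambda})\le\frac{C_0}{\delta}\Big(d^{-a}\,\mathscr D_A(\rho_d)+\frac{\sigma^2d}{N}\Big).$$

Borrowing a term from geostatistics, we call $\bar\beta_{A+\tau I,\lambda}$ the *nugget estimator*. It adds $\tau(\langle X_i,X_j\rangle)_{i,j}$ to the kernel matrix. The factor $d^{-a}$ now stands outside $\mathscr D_A$. By concavity this bound is never worse than that of Theorem 2. The two have the same order if $\beta_0\in\operatorname{ran}A^{1/2}$, and they differ by a power of $d$ if $\mathscr D_A(\lambda)\asymp\lambda^\alpha$ with $\alpha<1$.

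### 3.3 The Price of Misspecification

**Corollary 1 (exact rates).** Suppose that $\rho_k\asymp k^{-b}$ with $b>0$. For $\alpha>0$, let $\mathcal W_\alpha=\{A^{\alpha/2}u:\|u\|\le1\}$. Then
$$\mathfrak M_N(\mathcal W_\alpha)\asymp R_N(\alpha b+a),\qquad \mathfrak M_N^A(\mathcal W_\alpha)\asymp R_N\big(\min\{\alpha,1\}(a+b)\big).$$
The two rates agree if and only if $\alpha=1$. For $\alpha\le1$ the first rate is attained by the nugget estimator, and also by a combination of nugget estimators that does not use $\alpha$, $a$, $b$ or $\sigma$.

For a Sobolev kernel of order $r$ on $[0,1]$ we have $b=2r$, and $\mathcal W_{s/r}$ is a Sobolev ball of order $s$ when $s\le r$. When $\sigma>0$, condition (3.1) allows a number of parts $m$ of order $N^{q/(q+1)}$ at the rate $R_N(q)$.

As an illustration, take $r=2$, $a=2$, $\sigma>0$ and the single slope $\beta_0=\mathbf 1_{[0,1/2]}$. The equivalence of $K$-functionals and moduli of smoothness [6, Chapter 6] gives $\mathscr D_{L_K}(\lambda)\asymp\lambda^{1/4}$. The best guaranteed rate is $N^{-3/5}$ for $L_K$-methods. It is $N^{-2/3}$ for $I$-methods, and also for an oracle choice between the two. The nugget estimator achieves $N^{-3/4}$.

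The next result shows that no other fixed kernel avoids the loss.

**Corollary 2 (one kernel, one smoothness).** Let $\{\chi_k\}$ be any orthonormal basis, $s>0$, and $\mathcal W^s=\{\sum_kk^{-s}u_k\chi_k:\sum_ku_k^2\le1\}$. If a fixed kernel operator $A$ satisfies $\mathfrak M_N^A(\mathcal W^s)\le N^{o(1)}\mathfrak M_N(\mathcal W^s)$, then $\rho_k=k^{-2s+o(1)}$. In particular, this holds for at most one $s$.

Now let $\{e_k\}$ be the trigonometric basis on $[0,1]$. For a bandwidth $h\ge0$, define $A_he_k=\Phi(h\lfloor k/2\rfloor)e_k$. The periodic Matérn kernel of order $r$ has $\Phi(x)=(1+x^2)^{-r}$. The periodic Gaussian kernel has $\Phi(x)=e^{-x^2}$, and for it we set $r=\infty$. The choice $h=0$ gives the identity.

**Corollary 3 (bandwidth selection).** Let $0<s<r$, $q>\max\{a,\,2s+as/r\}$ and $\epsilon\sim N(0,\sigma^2)$. There is a slope in the periodic Sobolev space of order $s$ with the following property. For any lists of $J=N^{o(1)}$ bandwidths $h_j$ and all large $N$, there is a Gaussian design in $\mathcal P_a$ under which all $A_{h_j}$-methods satisfy
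$$\mathbb P\Big\{\min_j\mathcal E(\hat\beta_j)>R_N(q)\Big\}\ge1/2.$$

Since $\max\{a,2s+as/r\}<2s+a$, the loss remains polynomial.

### 3.4 Lower Bounds for a Fixed Design

The design in Theorem 1 depends on $N$. We now fix a Gaussian design of infinite rank. Let $\mu_1\ge\mu_2\ge\cdots>0$ and $\varphi_k$ be the positive eigenvalues and the corresponding eigenfunctions of $T_*=L_C^{1/2}AL_C^{1/2}$. Put $w_k=\langle L_C^{1/2}\beta_0,\varphi_k\rangle$.

**Theorem 4 (fixed design).** Let $\epsilon\sim N(0,\sigma^2)$.

1. For all $N$, $m$ and $\lambda>0$,
$$\mathbb E\,\mathcal E(\bar\beta_{A,\lambda})\ge\frac14\inf_{d\ge0}\Big\{\sum_{k>d}w_k^2+\frac{\sigma^2d}N\Big\}.$$
2. Suppose that $\mu_{2k}\ge\kappa\mu_k$ for all $k$ and some $\kappa>0$. Then there is one Gaussian design, with covariance $\kappa L_C\preceq L_{C'}\preceq L_C$, under which the following holds. If $\sum_{k>d}w_k^2\asymp d^{-q}$ with $q>0$, every $A$-method has $\mathcal E(\hat\beta)\gtrsim R_N(q)$ with probability at least $1/2$.

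**Corollary 4 (standardized Brownian motion).** Let $X(t)=W(t)/\sqrt t$ on $[0,1]$, where $W$ is Brownian motion, and let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Let $\mathcal H_K$ be the Sobolev space of integer order $r$. Let $\beta_0(t)=t^{s-1/2}$, where $0<s<r$ and $s-1/2$ is not an integer. Then
$$\inf_{m,\lambda}\mathbb E\,\mathcal E(\bar\beta_{L_K,\lambda})\asymp R_N\Big(2s+1+\frac{2s+1}{2r+1}\Big),\qquad \inf_{m,\tau,\lambda}\mathbb E\,\mathcal E(\bar\beta_{L_K+\tau I,\lambda})\lesssim R_N(2s+2).$$
The hypotheses of Theorem 4(2) hold with the first of these exponents.

For $r=2$ and $s=1$, the model is $Y=\int_0^1W(t)\,dt+\epsilon$, with the curves scaled to unit variance. The two rates are then $N^{-18/23}$ and $N^{-4/5}$.

## 4 Discussions and Comparisons

### 4.1 Discussions on the Regularity Conditions

Our results are consistent with [14]. Hansen's inequality [12] gives $L_C^{1/2}L_K^\alpha L_C^{1/2}\preceq T_*^\alpha$ when $\|L_C\|\le1$ and $0<\alpha\le1$. Hence every slope in $\mathcal W_\alpha$ satisfies (1.2) with $\theta=\alpha/2$. By Lemma 2 below, $\mu_k\lesssim k^{-1/p}$ with $p=1/(a+b)$. The rate $N^{-2\theta/(2\theta+p)}$ of [14] is then exactly the second rate in Corollary 1. It is minimax for the class (1.2), but that class can be much larger than $\mathcal W_\alpha$. Theorem 1 shows that kernel methods cannot exploit the difference.

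Smoothness of the curves does not remove the gap. Suppose that $X=L_K^{\zeta/2}X'$ with $X'\in\mathcal P_a$ and $\zeta>0$. The problem is then equivalent to one with design $X'$, kernel operator $L_K^{1+\zeta}$ and slope $L_K^{\zeta/2}\beta_0$. For $\alpha<1$, the two exponents in Corollary 1 still differ by $a(1-\alpha)/(1+\zeta)$.

Commutation of $L_K$ and $L_C$ does not remove it either. For $a>1$, let $L_C$ multiply $e_k$ by $k^{-a}$, except that it multiplies $e_{2^j}$ by $(j+1)^{-a}$. Then $\nu_k\lesssim k^{-a}$ and $\mu_k\asymp k^{-a-b}$. Given $\alpha'>\alpha$, take the slope with $w^2=\mu^{\alpha'}$ in the exceptional directions and $w=0$ in the others. It belongs to $\operatorname{ran}L_K^{\alpha/2}$, and Theorem 4 applies with $q=\alpha'(a+b)$. Thus a design that does not depend on $N$ comes arbitrarily close to the worst case.

### 4.2 Comparisons with Relevant Results

With noise and a matched kernel, the exponent $2s+a$ is due to Crambes, Kneip and Sarda [5]. Cai and Yuan [2] found the optimal rate for a matched kernel in terms of the eigenvalues of $T_*$. The results we know for other smoothness levels use a source condition involving $L_C$, or tie the eigenfunctions of $L_C$ to the smoothness scale [3, 4, 9, 14]. The same kind of link underlies Natterer's theorem on oversmoothing [15]. Corollary 1 shows that such conditions cannot be dropped. To our knowledge, formula (3.2), its extension to several kernels and Corollaries 2–4 are new.

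Several ingredients come from elsewhere.

- Lower bounds through rotation invariance appear in [16, 20, 21] for sparse targets in finite dimensions. Our contribution is the construction of an invariant block for arbitrary kernels and slopes under (2.1), at a scale that matches the upper bound.
- The error decomposition in Proposition 1 follows [14]. We combine it with the small-ball method of [13].
- Kernels with an added spike are used in [10] for a different purpose, namely benign overfitting.
- The adaptive step is linear aggregation [18], and Theorem 4(1) is a random design analogue of the comparison in [7].

Two questions are left open. Theorem 1 depends polynomially on $J$, so it does not cover selection from a continuum of kernels. Also, we prove that the nugget estimator is optimal over $\mathcal P_a$, not that it is optimal for each individual covariance.

## 5 Convergence Analysis

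### 5.1 Upper Bounds

Put $Z=A^{1/2}X$, $T=A^{1/2}L_CA^{1/2}$ and $\mathcal N(\lambda)=\operatorname{tr}\big(T(T+\lambda I)^{-1}\big)$. Let $T_j$ be the average of $Z_i\otimes Z_i$ over part $j$. Lemma 1 and Proposition 1 only require $A$ to be bounded and nonnegative.

**Lemma 1.** If $n\ge2048c_1^2\mathcal N(\lambda)$, then with probability at least $1-e^{-n/(128c_1^2)}$,
$$T_j+\lambda I\succeq(64c_1^2)^{-1}(T+\lambda I).$$

*Proof.* Let $V=\{v:\langle Tv,v\rangle=1,\ \lambda\|v\|^2\le1\}$ and $\phi(x)=\min\{|x|,1\}$. For $v\in V$, the Paley–Zygmund inequality gives $\mathbb P\{|\langle Z,v\rangle|\ge1/2\}\ge9/(16c_1)$. Hence $\mathbb E\phi(\langle Z,v\rangle)\ge1/(4c_1)$.

On $V$ we have $\|(T+\lambda I)^{1/2}v\|^2\le2$. Symmetrization and contraction therefore give
$$\mathbb E\sup_{v\in V}\Big\{\mathbb E\phi(\langle Z,v\rangle)-\frac1n\sum_i\phi(\langle Z_i,v\rangle)\Big\}\le2\sqrt{\frac{2\mathcal N(\lambda)}n}\le\frac1{16c_1}.$$
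By the bounded differences inequality, the supremum is at most $1/(8c_1)$ with the stated probability. In that case $\langle T_jv,v\rangle\ge(8c_1)^{-2}$ on $V$. By homogeneity this proves the claim for all $v$ with $\lambda\|v\|^2\le\langle Tv,v\rangle$. For all other $v$ we have $\lambda\|v\|^2\ge\frac12\langle(T+\lambda I)v,v\rangle$. ∎

Define the approximation error in the design norm by
$$\mathscr D_A^C(\lambda)=\min_f\big\{\mathcal E(A^{1/2}f)+\lambda\|f\|^2\big\}.$$
Under Assumption 2 we have $\|L_C\|\le1$, so $\mathscr D_A^C\le\mathscr D_A$.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold and $n\ge2048c_1^2\mathcal N(\lambda)$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le me^{-n/(128c_1^2)}$ such that
$$\mathbb E\big[\mathcal E(\bar\beta_{A,\lambda})\mathbf 1_\Omega\big]\le C\Big(\mathscr D_A^C(\lambda)+\frac{\sigma^2\mathcal N(\lambda)}N\Big),\tag{5.1}$$
$$\mathbb E\big[\mathcal E(\bar\beta_{A,\lambda})\mathbf 1_{\Omega^c}\big]\le C\Big(1+\frac{\|A\|}\lambda\Big)\big(\sigma^2+\|\beta_0\|^2\big)\mathbb P(\Omega^c)^{1/2},\tag{5.2}$$
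where $C$ depends only on $c_1$.

*Proof.* Let $\Omega$ be the event that the conclusion of Lemma 1 holds for all $j$. It depends only on the $X_i$, and on it
$$\|T^{1/2}(T_j+\lambda I)^{-1}u\|\le64c_1^2\,\|(T+\lambda I)^{-1/2}u\|\quad\text{for all }u.\tag{5.3}$$

Let $f_\lambda$ attain $\mathscr D_A^C(\lambda)$, and put $\Delta=\langle X,\beta_0-A^{1/2}f_\lambda\rangle$. Then $\mathbb E\Delta^2\le\mathscr D_A^C(\lambda)$ and $\mathbb E[Z\Delta]=\lambda f_\lambda$. The $j$th local estimator is $A^{1/2}\hat f_j$, where
$$\hat f_j-f_\lambda=(T_j+\lambda I)^{-1}(U_j+V_j),\qquad U_j=\frac1n\sum_i\big(Z_i\Delta_i-\mathbb E[Z\Delta]\big),\qquad V_j=\frac1n\sum_iZ_i\epsilon_i,$$
and the sums run over part $j$.

Expand in the eigenbasis of $T$ and apply the Cauchy–Schwarz inequality and the moment condition. This gives
$$\mathbb E\|(T+\lambda I)^{-1/2}U_j\|^2\le\frac{c_1\mathcal N(\lambda)}n\,\mathbb E\Delta^2\le\mathscr D_A^C(\lambda).$$
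Given the $X_i$, the $N$ noise terms are centered and independent. By (5.3), on $\Omega$,
$$\mathbb E\Big[\Big\|\frac1m\sum_jT^{1/2}(T_j+\lambda I)^{-1}V_j\Big\|^2\,\Big|\,X_1,\dots,X_N\Big]\le\frac{C\sigma^2}{N^2}\sum_{i=1}^N\|(T+\lambda I)^{-1/2}Z_i\|^2 .$$
The right side has mean $C\sigma^2\mathcal N(\lambda)/N$. With $\bar f$ the average of the $\hat f_j$, we have $\mathcal E(\bar\beta_{A,\lambda})\le2\mathbb E\Delta^2+2\|T^{1/2}(\bar f-f_\lambda)\|^2$. Treating the $U_j$ by convexity and (5.3) yields (5.1).

For (5.2), comparing $\hat f_j$ with $0$ in the local objective gives $\lambda\|\hat f_j\|^2\le\frac1n\sum_iY_i^2$. Thus
$$\mathcal E(\bar\beta_{A,\lambda})\le2\|\beta_0\|^2+\frac{2\|A\|}{N\lambda}\sum_{i=1}^NY_i^2 .$$
Finally, $\mathbb E[Y_i^2\mathbf 1_{\Omega^c}]\le(\sqrt{c_1}\|\beta_0\|^2+\sigma^2)\mathbb P(\Omega^c)^{1/2}$. ∎

**Remark 1.** If $A$ has finite rank, the proofs of Lemma 1 and (5.1) also apply with $\lambda=0$ on the space $\operatorname{ran}T$, with $\mathcal N(0)=\operatorname{rank}T$. Components in $\ker T$ affect neither the fit nor the risk.

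**Lemma 2.** Under (2.1), the eigenvalues of $T$ satisfy $\sum_{k>2(d-1)}\mu_k\le\rho_dd^{1-a}$. Consequently $\mathcal N(\lambda)\le3d$ for $\lambda\ge\rho_dd^{-a}$.

*Proof.* Let $P$ and $Q$ project onto the first $d-1$ eigenfunctions of $A$ and $L_C$, respectively. The operator $A^{1/2}L_C^{1/2}$ has singular values $\sqrt{\mu_k}$. It differs from $A^{1/2}(I-P)(I-Q)L_C^{1/2}$ by an operator of rank at most $2(d-1)$. The squared Hilbert–Schmidt norm of this last product is at most $\rho_dd^{1-a}$, so the Eckart–Young theorem gives the first claim. The second follows from $\mu/(\mu+\lambda)\le\min\{1,\mu/\lambda\}$. ∎

**Proof of Theorems 2 and 3.** For Theorem 2, Lemma 2 gives $\mathcal N(\lambda)\le3d$. If $C_0$ is large, (3.1) ensures that Proposition 1 applies with $\mathbb P(\Omega^c)\le\delta/2$. Now apply Markov's inequality to (5.1).

For Theorem 3, the $d$th eigenvalue of $A+\tau I$ is at most $3\rho_d$. Hence Lemma 2, applied to $A+\tau I$, again bounds the effective dimension by $3d$. By (2.2),
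$$\mathscr D_{A+\tau I}(\lambda)\le\lambda\langle\beta_0,(A+\rho_dI)^{-1}\beta_0\rangle\le6d^{-a}\mathscr D_A(\rho_d),$$
and we conclude in the same way. ∎

### 5.2 Lower Bounds

**Lemma 3.** Let $w$ be uniform on the sphere of radius $\omega>0$ in $\mathbb R^\ell$. Let $\Xi$ be an $N\times\ell$ standard Gaussian matrix and $\boldsymbol\epsilon\sim N(0,\sigma^2I_N)$, all independent. Every estimator $\hat w$ based on $(\Xi,\Xi w+\boldsymbol\epsilon)$ satisfies
$$\mathbb P\{|\hat w-w|^2\le\omega^2/4\}\le\frac{2N\min\{1,\omega^2/\sigma^2\}+3}{\ell}.\tag{5.4}$$

*Proof.* Let $u$ be uniform on the unit sphere of $\mathbb R^k$ and let $z$ be fixed. The event $|z-u|^2\le1/2$ forces $\langle u,z/|z|\rangle\ge1/\sqrt2$. A cap $\{\langle u,e\rangle\ge t\}$ has measure at most $e^{-kt^2/2}$ [1, Lemma 2.2]. Hence
$$\mathbb P\{|z-u|^2\le1/2\}\le e^{-k/4}.\tag{5.5}$$

Let $\pi$ be the probability in (5.4). Suppose first that $\sigma>0$, and compare with the experiment in which the response is $\boldsymbol\epsilon$ alone. There the event has probability at most $e^{-\ell/4}$, by (5.5). The Kullback–Leibler divergence between the two joint laws of $w$ and the data is $N\omega^2/(2\sigma^2)$. Data processing gives $\pi\ell/4-\log2\le N\omega^2/(2\sigma^2)$. Thus $\pi\le(2N\omega^2/\sigma^2+3)/\ell$.

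It remains to show $\pi\le(2N+3)/\ell$ for every $\sigma\ge0$. We may assume $\ell>2N$. Let $\Pi$ project onto the row space of $\Xi$, and reveal $\Xi$, $\boldsymbol\epsilon$ and $\Pi w$. By Markov's inequality, $|(I-\Pi)w|^2\ge\omega^2/2$ except with probability $2N/\ell$. Conditionally, $(I-\Pi)w$ is uniform on a sphere in dimension $\ell-N\ge\ell/2$. So (5.5) gives $\pi\le2N/\ell+e^{-\ell/8}\le(2N+3)/\ell$. ∎

The next lemma turns this Bayesian bound into a bound at one fixed slope.

**Lemma 4.** Let $X=\sum_{k=1}^\ell\xi_kh_k+\tilde X$, where $\xi\sim N(0,I_\ell)$ is independent of the centered variable $\tilde X$. Suppose that, for some $t>0$,
$$\langle h_k,Ah_l\rangle=t\,\delta_{kl},\qquad \langle h_k,A\tilde X\rangle=0\ \text{ almost surely}.$$
Let $\omega^2=\sum_k\langle h_k,\beta_0\rangle^2>0$ and $\epsilon\sim N(0,\sigma^2)$. Then for every $A$-method, $\mathbb P\{\mathcal E(\hat\beta)\le\omega^2/4\}$ is at most the right side of (5.4).

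*Proof.* Put $w=(\langle h_k,\beta_0\rangle)_k$ and $\hat w=(\langle h_k,\hat\beta\rangle)_k$. Then $\mathcal E(\hat\beta)\ge|\hat w-w|^2$. Let $\Xi$ be the matrix of sampled scores $\xi$. The hypotheses give
$$\mathbb G=t\,\Xi\Xi^\top+(\langle\tilde X_i,A\tilde X_j\rangle)_{i,j},\qquad \mathbf Y=\Xi w+\boldsymbol\epsilon+(\langle\tilde X_i,\beta_0\rangle)_i,\qquad\hat w=t\,\Xi^\top\mathbf c .$$
Condition on the $\tilde X_i$ and on the randomization. Then $\hat w=\Xi^\top F(\Xi\Xi^\top,\Xi w+\boldsymbol\epsilon)$ for a fixed function $F$. This formula defines an estimator for every value of $w$.

For an orthogonal matrix $U$, the substitution $(\Xi,w)\mapsto(\Xi U^\top,Uw)$ preserves the law of $\Xi$ and both arguments of $F$. It sends $\hat w$ to $U\hat w$. Hence $|\hat w-w|$ has the same law for all $w$ of norm $\omega$, and Lemma 3 applies. ∎

**Proof of Theorem 1.** Put
$$M=\frac{20J^2}\delta,\qquad u=N\min\Big\{1,\frac\psi{2\sigma^2}\Big\}\ge1,\qquad d=\lfloor Mu\rfloor,\qquad\ell=\Big\lfloor\frac d{2J}\Big\rfloor\ge\frac{Mu}{4J}.$$
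Then $1\le d\le MN$ and $\sigma^2d/(MN)\le\psi/2$. So $B_d(A_j)\ge\psi/2$ for every $j$. Write $\lambda_j=\rho_d(A_j)d^{-a}$.

*Step 1: signal directions.* By (2.2), the function $g=\lambda_j(A_j+\lambda_jI)^{-1}\beta_0/\sqrt{B_d(A_j)}$ satisfies
$$\langle g,\beta_0\rangle=\sqrt{B_d(A_j)},\qquad\|g\|^2+\lambda_j^{-1}\langle g,A_jg\rangle=1 .$$
Shrinking it gives $g_j$ with $\langle g_j,\beta_0\rangle=\sqrt{\psi/2}$, $\|g_j\|\le1$ and $\langle g_j,A_jg_j\rangle\le\lambda_j$.

Define $G:\mathbb R^J\to\mathcal L^2(\mathcal T)$ by $Gx=(2J)^{-1/2}\sum_jx_jg_j$, and let $y=G^*\beta_0$. Then $|y|^2=\psi/4$, and every coordinate of $y$ equals $|y|/\sqrt J$.

*Step 2: an eigendirection for each kernel.* The $j$th diagonal entry of $Q_j=G^*A_jG$ is at most $\lambda_j/(2J)$. Let $P$ be the spectral projection of $Q_j$ for the eigenvalues above $2\lambda_j$, and let $\mathbf e_j$ be the $j$th coordinate vector. Then $|P\mathbf e_j|^2\le1/(4J)$, and therefore
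$$\frac{|y|}{\sqrt J}=\langle y,\mathbf e_j\rangle\le|(I-P)y|+\frac{|y|}{2\sqrt J}.$$
So $|(I-P)y|^2\ge|y|^2/(4J)$. Hence $Q_j$ has a unit eigenvector $v_j$, with eigenvalue $t_j\le2\lambda_j$, such that $h_{j,1}=Gv_j$ satisfies
$$\frac{\psi}{16J^2}\le\langle h_{j,1},\beta_0\rangle^2\le\frac\psi4.\tag{5.6}$$
Since $A_j$ is injective, $t_j=\langle h_{j,1},A_jh_{j,1}\rangle>0$.

*Step 3: directions without signal.* For $j=1,\dots,J$ in turn, choose a subspace $F_j$ of dimension $\ell-1$ inside the span of the first $d$ eigenfunctions of $A_j$. We require $F_j$ to be orthogonal to
$$\beta_0,\qquad A_j\operatorname{ran}G,\qquad A_ih_{i,1}\ \ (i\ne j),\qquad A_iF_i\ \text{ and }\ A_jF_i\ \ (i<j).$$
These are at most $2J+2(J-1)(\ell-1)$ linear conditions. Since $d\ge2J\ell$, the choice is possible.

Take a basis $h_{j,2},\dots,h_{j,\ell}$ of $F_j$ with $\langle h_{j,k},A_jh_{j,l}\rangle=t_j\delta_{kl}$. Then $\|h_{j,k}\|^2\le t_j/\rho_d(A_j)\le2d^{-a}$ for $k\ge2$.

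*Step 4: the design.* With independent standard Gaussian $\xi_0\in\mathbb R^J$ and $\xi_{j,k}\in\mathbb R$, put
$$X^\circ=G\xi_0+\sum_{j=1}^J\sum_{k=2}^\ell\xi_{j,k}h_{j,k},\qquad X=(2J^{a-1})^{-1/2}X^\circ .$$
The first term of $X^\circ$ has rank at most $J$ and mean squared norm at most $1/2$. The second has mean squared norm at most $2J\ell d^{-a}\le d^{1-a}$. The total rank is at most $d$.

The sum of the covariance eigenvalues of $X^\circ$ from the $k$th onwards is thus at most $3/2$ for $k\le J$, at most $d^{1-a}\le k^{1-a}$ for $J<k\le d$, and zero for $k>d$. Hence $X\in\mathcal P_a$.

*Step 5: conclusion.* Fix $j$, and split $\xi_0$ into its components along $v_j$ and orthogonal to $v_j$. Because $v_j$ is an eigenvector, $\langle h_{j,1},A_jGx\rangle=0$ for all $x\perp v_j$. Together with Step 3, this shows that the rescaled functions $h_{j,1},\dots,h_{j,\ell}$ satisfy the hypotheses of Lemma 4 for $A_j$. By (5.6), the corresponding $\omega_j^2$ lies between $\psi/(32J^{a+1})$ and $\psi/8$. Therefore
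$$\mathbb P\Big\{\mathcal E(\hat\beta_j)\le\frac\psi{128J^{a+1}}\Big\}\le\frac{2u+3}\ell\le\frac{20J}M=\frac\delta J .$$
A union bound over $j$ completes the proof. ∎

### 5.3 Convergence Rates

Given $q>0$, put $d_x=\min\{x,(x/\sigma^2)^{1/(q+1)}\}$. Then
$$R_x(q)=d_x^{-q}\ge\sigma^2d_x/x,\qquad x\min\{1,R_x(q)/\sigma^2\}=d_x.\tag{5.7}$$
We will use the following observation:
$$B_d(A)\gtrsim d^{-q}\ \text{ for one integer $d$ with }\ d_x\le d\lesssim d_x\quad\Longrightarrow\quad\Psi_A(x)\gtrsim R_x(q).\tag{5.8}$$
Indeed, $B_{d'}(A)\ge B_d(A)$ for $d'\le d$. If $d<d'\le x$, then $d_x<x$ and $\sigma^2d'/x\ge R_x(q)$. Note also that $\sigma^2/N$ is polynomially smaller than $R_N(q)$. The side condition of Theorem 1 therefore holds for large $N$ in each application below.

**Proof of Corollary 1.** *Kernel methods.* Let $q=\min\{\alpha,1\}(a+b)$. On $\mathcal W_\alpha$,
$$\mathscr D_A(\lambda)\le\sup_k\frac{\lambda\rho_k^\alpha}{\lambda+\rho_k}\lesssim\lambda^{\min\{\alpha,1\}}.$$
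Theorem 2, with $d$ a small multiple of $d_N$, gives the upper bound.

For the lower bound, take $d=\lceil d_{40N}\rceil$ and $\beta_0=\rho_k^{\alpha/2}e_k$. Here $k=1$ if $\alpha>1$, and otherwise $k$ is the first index with $\rho_k\le\rho_dd^{-a}$. In both cases $B_d(A)\gtrsim d^{-q}$. Apply (5.8) and Theorem 1 with $J=1$ and $\delta=1/2$.

*All estimators.* Now let $q=\alpha b+a$. Theorem 2 for the operator $A^\alpha$ gives the upper bound. When $\alpha\le1$, so does Theorem 3 for $A$.

For the lower bound, take $d=\lceil Md_N\rceil$ and $X=d^{-a/2}\sum_{k\le d}\xi_ke_k\in\mathcal P_a$. Draw $\beta_0$ uniformly from the sphere of radius $\rho_d^{\alpha/2}$ in the span of $e_1,\dots,e_d$. This sphere lies in $\mathcal W_\alpha$. Lemma 3 applies with $\ell=d$ and $\omega^2=d^{-a}\rho_d^\alpha\asymp d^{-q}$. By (5.7) its bound is $O(1/M)$, which is below $1/2$ for a large constant $M$.

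*Adaptation.* On half of the sample, compute the nugget estimators with $m=1$ and $\tau,\lambda\in\{2^{-i}:0\le i\le(\log N)^2\}$. For large $N$, one pair meets the requirements of Theorem 3 with $d\asymp d_N$. On the other half, run least squares over the span of these estimators.

Conditionally on the first half, apply Remark 1 with the projection onto this span in place of $A$. With any prescribed constant probability, the resulting risk is at most a constant times the risk of the best candidate plus $O(\sigma^2(\log N)^4/N)$. This is $O(R_N(q))$. ∎

**Proof of Corollary 2.** By Corollary 1, $\mathfrak M_N(\mathcal W^s)\asymp R_N(2s+a)$. We claim that
$$\sup_{\beta_0\in\mathcal W^s}B_d(A)\le d^{-2s-a+o(1)}.\tag{5.9}$$
Otherwise there is $0<q<2s+a$ such that the supremum exceeds $d^{-q}$ for infinitely many $d$. For each such $d$, take the largest $N$ with $d_{40N}\le d$. Then (5.8) and Theorem 1 give $\mathfrak M_N^A(\mathcal W^s)\gtrsim R_N(q)$, contrary to the hypothesis.

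For every $k$, the span of $\chi_1,\dots,\chi_k$ contains a slope of norm $k^{-s}$ orthogonal to $e_1,\dots,e_{k-1}$. This slope lies in $\mathcal W^s$, and for it
$$B_d(A)\ge\tfrac12k^{-2s}\min\{1,\rho_dd^{-a}/\rho_k\}.$$
Let $\gamma=1+a/(4s)$ and $k\le d^\gamma$. Then $k^{-2s}\ge d^{-2s-a/2}$, so for large $d$ the bound (5.9) forces the minimum to equal its second entry. With $u_k=k^{2s}\rho_k$, we obtain
$$u_d\le d^{o(1)}u_k\quad\text{uniformly in }k\le d^\gamma .$$

Taking $k=1$ gives $u_d\le d^{o(1)}$. For the reverse bound, fix $\eta>0$. Starting from $k_0=k$, iterate $k_{i+1}=\lceil k_i^{1/\gamma}\rceil$ until the index falls below a large constant depending on $\eta$. Each step gives $u_{k_i}\ge k_{i+1}^{-\eta}u_{k_{i+1}}$. Moreover $\sum_i\log k_i\le C\log k$, with $C$ depending only on $\gamma$. Hence $u_k\gtrsim k^{-C\eta}$, and so $u_k=k^{o(1)}$. ∎

**Proof of Corollary 3.** The Matérn profile satisfies $\Phi(xy)\lesssim y^{-2r}\Phi(x)$ for $x,y\ge1$. The Gaussian profile satisfies this for every finite $r$, so we may assume $r<\infty$. Choose $s'>s$ with $q'=\max\{a,2s'+as'/r\}<q$, and put $\beta_0=\sum_kk^{-s'-1/2}e_k$.

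Let $d\ge2$. If $h\lfloor d/2\rfloor\le1$, the term $k=1$ of (2.2) gives $B_d(A_h)\gtrsim d^{-a}$. Otherwise $\rho_k\le\rho_dd^{-a}$ for all $k\ge Cd^{1+a/(2r)}$, and these terms give $B_d(A_h)\gtrsim d^{-2s'-as'/r}$.

Thus $B_d(A_h)\gtrsim d^{-q'}$ uniformly in $h$. By (5.8), Theorem 1 with $\delta=1/2$ gives the lower bound $N^{-o(1)}R_N(q')$. This exceeds $R_N(q)$ for large $N$. ∎

### 5.4 Fixed Designs

**Proof of Theorem 4.** Since $A$ is injective, the $\varphi_k$ span the closure of $\operatorname{ran}L_C$. We may therefore write $X=\sum_k\xi_kh_k$, with $h_k=L_C^{1/2}\varphi_k$ and independent standard Gaussian $\xi_k$. Then $\langle h_k,Ah_l\rangle=\mu_k\delta_{kl}$ and
$$\mathcal E(\hat\beta)=\sum_k\big(\langle h_k,\hat\beta\rangle-w_k\big)^2 .$$

*Part 1.* Consider one part of the sample, and let $z_k\in\mathbb R^n$ collect its $k$th scores. Its kernel matrix is $\mathbb G=\sum_k\mu_kz_kz_k^\top$. The $k$th coordinate of its estimator is $p_k^\top\mathbf Y$, where $p_k=\mu_k(\mathbb G+n\lambda I)^{-1}z_k$. Put $\eta_k=\mathbb E[p_k^\top z_k]$.

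Changing the sign of $z_k$ leaves $\mathbb G$ unchanged, so $\mathbb E[p_k^\top\mathbf Y]=\eta_kw_k$. The variance of $p_k^\top\mathbf Y$ is at least $\sigma^2\mathbb E|p_k|^2$, which is at least $\sigma^2\eta_k^2/n$ by the Cauchy–Schwarz inequality. Averaging $m$ independent copies gives
$$\mathbb E\,\mathcal E(\bar\beta_{A,\lambda})\ge\sum_k\Big((1-\eta_k)^2w_k^2+\frac{\sigma^2\eta_k^2}N\Big).\tag{5.10}$$

We show next that $\eta_k$ is nonincreasing. Fix $k<l$, and put $x=\mu_k\ge y=\mu_l$ and
$$H=\Big(n\lambda I+\sum_{i\ne k,l}\mu_iz_iz_i^\top\Big)^{-1},\quad u=z_k^\top Hz_k,\quad v=z_l^\top Hz_l,\quad c=1+xy\big(uv-(z_k^\top Hz_l)^2\big)\ge1 .$$
Then $\det(\mathbb G+n\lambda I)\det H=c+xu+yv$. Applying $x\partial_x-y\partial_y$ to the logarithm of this identity and taking expectations gives
$$\eta_k-\eta_l=\mathbb E\,\frac{xu-yv}{c+xu+yv}=\frac12\,\mathbb E\,\frac{c(x-y)(u+v)+2(x^2-y^2)uv}{(c+xu+yv)(c+xv+yu)}\ge0 .$$
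The second equality averages over the exchange of $z_k$ and $z_l$.

Also $\sum_k\eta_k\le n$. Hence $\{k:\eta_k\ge1/2\}=\{1,\dots,d\}$ for some finite $d\ge0$, and (5.10) gives the claim.

*Part 2.* For $2^j\le k<2^{j+1}$, put $h_k'=(\mu_{2^{j+1}}/\mu_k)^{1/2}h_k$, and let $X'=\sum_k\xi_kh_k'$. The squared factors lie in $[\kappa,1]$, so $\kappa L_C\preceq L_{C'}\preceq L_C$. Each dyadic block satisfies the orthogonality hypotheses of Lemma 4, with $\ell=2^j$ and
$$\omega_j^2\asymp\sum_{2^j\le k<2^{j+1}}w_k^2\lesssim2^{-jq}.$$
Since the tails have exact order $d^{-q}$, there is a constant $L$ such that any $L$ consecutive blocks include one with $\omega_j^2\gtrsim2^{-jq}$. Choose such a block with $Md_N\le2^j\le2^{L}Md_N$. By (5.7), the bound of Lemma 4 is $O(1/M)$. A large constant $M$ completes the proof. ∎

## Appendix

**Proof of Corollary 4.** Here $A=L_K$ and $\rho_k\asymp k^{-2r}$. The design norm is
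$$\|u\|_C^2=\mathbb E\langle X,u\rangle^2=\int_0^1\Big(\int_x^1u(t)t^{-1/2}dt\Big)^2dx .$$
Since $\mathbb EX(t)^2=1$, we have $\|u\|_C^2\le h\|u\|^2$ whenever $u$ is supported in $[0,h]$.

*Eigenvalues.* Let $t_i=(i/d)^2$, and approximate $X(t)$ by $W(t_i)/\sqrt t$ on $[t_i,t_{i+1})$. The approximation lies in a fixed space of dimension $d-1$. Its mean squared error is at most
$$\sum_{i<d}\frac{(t_{i+1}-t_i)^2}{t_{i+1}}\le\frac4d .$$
Hence $X/2\in\mathcal P_2$, and the results of Section 5.1 apply after rescaling. Lemma 2 gives $\mu_d\lesssim d^{-2r-2}$.

Conversely, let $F$ range over the span of $d$ disjoint translates of a smooth bump of width $1/(2d)$ in $[1/2,1]$. For $g=\sqrt t\,F'$ we have $\|g\|_C=\|F\|$ and $\|g\|_K\lesssim d^{r+1}\|F\|$. The max-min principle now gives $\mu_d\asymp d^{-2r-2}$.

*Approximation error.* Put $\vartheta=(2s+1)/(2r+1)<1$. We claim that, for $\lambda\le1$,
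$$\mathscr D_A(\lambda)\lesssim\lambda^{s/r},\qquad\mathscr D_A^C(\lambda)\asymp\lambda^\vartheta.\tag{A.1}$$
Let $g_h(t)=\beta_0(t)\chi(t/h)$, where $\chi$ is smooth, vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. Then
$$\|\beta_0-g_h\|^2\lesssim h^{2s},\qquad\|\beta_0-g_h\|_C^2\lesssim h^{2s+1},\qquad\|g_h\|_K^2\lesssim h^{2s-2r}.$$
The choices $h=\lambda^{1/(2r)}$ and $h=\lambda^{1/(2r+1)}$ give the two upper bounds.

For the lower bound, define
$$[u]_h^2=\inf_{c\in\mathbb R}\int_0^h\Big(c+\int_x^hu(t)t^{-1/2}dt\Big)^2dx .$$
This is a norm on $\mathcal L^2(0,h)$, and it is bounded by both $\|u\|_C$ and $\sqrt h\,\|u\|_{\mathcal L^2(0,h)}$. By scaling, the distance in this norm from $\beta_0$ to the polynomials of degree below $r$ equals $c_*h^{s+1/2}$. Here $c_*>0$, because $\beta_0$ is not a polynomial.

Every $g\in\mathcal H_K$ is within $h^r\|g^{(r)}\|$ of its Taylor polynomial at $0$ in $\mathcal L^2(0,h)$. Therefore
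$$c_*h^{s+1/2}\le\|\beta_0-g\|_C+Ch^{r+1/2}\|g\|_K .$$
Taking $h=\lambda^{1/(2r+1)}$ proves (A.1).

*Spectral tails.* We have $\mathscr D_A^C(\lambda)=\sum_kw_k^2\lambda/(\lambda+\mu_k)$. Hence $S(\lambda)=\sum_{\mu_k\le\lambda}w_k^2$ satisfies
$$\mathscr D_A^C(\eta\lambda)-2\eta\,\mathscr D_A^C(\lambda)\le S(\lambda)\le2\mathscr D_A^C(\lambda),\qquad0<\eta<1 .$$
Since $\vartheta<1$, a small fixed $\eta$ gives $S(\lambda)\asymp\lambda^\vartheta$. The tail $\sum_{k>d}w_k^2$ lies between $S(\mu_d/2)$ and $S(\mu_d)$. It therefore has order $d^{-q}$, where
$$q=(2r+2)\vartheta=2s+1+\vartheta .$$

This verifies the hypotheses of Theorem 4(2), and Theorem 4(1) gives the lower bound. For the upper bounds, apply (5.1) and Lemma 2 with $m=1$ and $\lambda\asymp d^{-2r-2}$, taking $\tau=\rho_d$ for the nugget estimator. By (A.1) and the proof of Theorem 3, the two bounds have orders $d^{-q}+d/N$ and $d^{-2s-2}+d/N$. At the optimal values of $d$, the term (5.2) is exponentially small in $N$. ∎
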